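# One Reflection, Repeated, Suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** An auxiliary reflection $x\mapsto H(Wx)x$ replaces a product of Householder reflections by one reflection whose direction depends linearly on the input. We ask what it computes when it is applied repeatedly. After the input is padded with zeros, the iterates approximate *every* continuous odd map of the sphere, with no activation function, bias, encoder or decoder. This holds even when the reflection is invertible and $W$ is arbitrarily close to the identity. If the padding contains one large constant, then $O(n+s)$ iterations reproduce any arithmetic circuit with $n$ inputs and $s$ gates to any accuracy, and dimension $O(n^2)$ suffices for all continuous functions.

## 1 Introduction

Products of Householder reflections are a standard way to parameterize orthogonal weight matrices (Mhammedi et al., 2017). Mathiasen & Hvilshøj (2020) observed that such a product can be replaced by one *auxiliary reflection*, whose direction is computed from the input by a linear layer. They used it in Normalizing Flows and as the transition of a Recurrent Neural Network. In both cases it stands in for an orthogonal matrix, although it is generally nonlinear. So one auxiliary reflection can replace many ordinary reflections. Can it also replace many *auxiliary* reflections, if we are allowed to apply it repeatedly?

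There is reason to expect that it cannot. Each application multiplies the state by a matrix $I-tW$, and all these matrices commute. The only nonlinearity is the scalar $t$, which is dictated by conservation of the norm.

We prove that it can. In fact, one repeated reflection approximates every map that its symmetries allow. The idea is to let the norm of the state pass slowly through a chain of eigenspaces of $W$. Small oscillations of $t$ along the way decide where the state ends up.

### 1.1 Our Results

Let $H(u)=I-2uu^T/\|u\|^2$. For $W\in\mathbb R^{d\times d}$ and $Wv\ne0$, the auxiliary reflection is
$$f_W(v)=H(Wv)v=v-t(v)Wv,\qquad t(v)=\frac{2\langle v,Wv\rangle}{\|Wv\|^2}.$$
We write $f_W^N$ for its $N$-fold composition. Every such iterate is continuous, odd and norm-preserving. Our main result says that there are no other restrictions.

**Theorem 1.** *Let $F:S^{n-1}\to S^{n-1}$ be continuous with $F(-x)=-F(x)$, and let $\varepsilon>0$. There exist $d$, $N$ and $W\in\mathbb R^{d\times d}$ with $\|W-I\|<\varepsilon$ such that $f_W$ is invertible and*
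$$\|f_W^N(x,0)-(F(x),0)\|<\varepsilon\qquad\text{for all }x\in S^{n-1}.$$

In particular, $F$ can be any composition $f_{W_k}\circ\cdots\circ f_{W_1}$ with nonsingular weights.

Mathiasen & Hvilshøj (2020) proved invertibility for symmetric $W$ with $\lambda_{\max}(W)<\frac32\lambda_{\min}(W)$. Theorem 1 is false for that class (see Section 2.3.1), so we need a criterion that does not assume symmetry. Ours also replaces $3/2$ by the optimal constant.

**Theorem 2.** *Let $W$ be nonsingular and $\Sigma=\frac12(W^{-1}+W^{-T})$. If $\lambda_{\max}(\Sigma)<2\lambda_{\min}(\Sigma)$, then $f_W$ is a diffeomorphism of $\mathbb R^d\setminus\{0\}$. If $W$ is symmetric positive definite and $\lambda_{\max}(W)>2\lambda_{\min}(W)$, then $f_W$ is not injective.*

In Theorem 1, both $d$ and $N$ grow as $\varepsilon\to0$. We can bound them if we give up invertibility and allow one constant in the padding. Say that $G:K\to\mathbb R^n$ is *$\varepsilon$-realized* in dimension $d$ and time $N$ if there are $R>0$ and a nonsingular $W\in\mathbb R^{d\times d}$ with
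$$\|f_W^N(R,x,0)-(R,G(x),0)\|<\varepsilon\qquad\text{for all }x\in K.$$

**Theorem 3.** *Let $K\subset\mathbb R^n$ be compact. Suppose $G:K\to\mathbb R^n$ is computed by a circuit with real constants and $s$ gates $+,-,\times,\div$, with no division by zero on $K$. There are $d,N=O(n+s)$ such that $G$ is $\varepsilon$-realized in dimension $d$ and time $N$ for every $\varepsilon>0$. For $G=f_{W_k}\circ\cdots\circ f_{W_1}$ one can take $d,N=O(kn)$.*

**Theorem 4.** *There is $d=O(n^2)$ such that, for every $\varepsilon>0$, every continuous $G:[0,1]^n\to\mathbb R^n$ is $\varepsilon$-realized in dimension $d$ and some time $N$.*

Section 2 proves Theorems 1 and 2, Section 3 proves Theorem 3, and Appendix A proves Theorem 4.

## 2 Invertible Reflections

### 2.1 Background

For an orbit $v_k=f_W^k(v_0)$, put $t_k=t(v_k)$. Then
$$v_k=p_k(W)v_0,\qquad p_k(z)=\prod_{i<k}(1-t_iz).\tag{1}$$
In step $k$, the log-amplitude of a component with eigenvalue $\nu$ therefore changes by $g(t_k,\nu)$, where
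$$g(t,\nu)=\log|1-t\nu|.$$

Suppose $\|W-I\|\le1/10$. Then $\|W^{-1}-I\|\le 1/9$, so Theorem 2 applies. With $u=Wv$ we have
$$t(v)=2u^T\Sigma u/\|u\|^2,\tag{2}$$
so $t(v)\in\mathcal T:=[1.7,2.3]$. For $t\in\mathcal T$ and $|\nu-1|\le1/10$, the number $1-t\nu$ has negative real part, $g$ is smooth, and $\partial_tg>0$.

### 2.2 Clocks and Registers (Proof Sketch)

We split the space into an input block, $J$ *clocks* and $J$ *registers*. Register $\ell$ is an eigenvector pointing almost along $(F(x_\ell),0)$, where $x_1,\dots,x_J$ is a fine net of the sphere. The clocks and registers start with exponentially small amplitudes.

The clocks take turns holding almost all of the norm. While clock $j$ holds it, $t_k$ oscillates with an amplitude that is a quadratic form in $x$. To first order, the oscillation has no cumulative effect. To second order, it changes the growth rates of the registers, and different clocks change them in linearly independent ways.

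We use this freedom to make the log-amplitude of register $\ell$ roughly $\langle x,x_\ell\rangle^2/\eta$ plus a common term, where $\eta$ is small. When the registers take over, the state is a softmax average of the values $\pm F(x_\ell)$, concentrated on the net points nearest to $\pm x$.

### 2.3 Proofs

#### 2.3.1 Inversion Is a One-Dimensional Problem

*Proof of Theorem 2.* Let $\alpha\le\beta$ be the extreme eigenvalues of $\Sigma$, so $0<\beta<2\alpha$. By (2), $t(v)\in[2\alpha,2\beta]$ for all $v\neq0$. For $s>\beta$, the matrix $W^{-1}-sI$ has negative definite symmetric part. It is therefore invertible, and its inverse has the same property.

Fix $y\ne0$ and put $v(s)=(I-sW)^{-1}y$. Then $v'(s)=(W^{-1}-sI)^{-1}v(s)$, so $\|v(s)\|^2$ has negative derivative. Expanding $y=v(s)-sWv(s)$ gives
$$\|y\|^2-\|v(s)\|^2=s\,\|Wv(s)\|^2\,\big(s-t(v(s))\big).$$
The preimages of $y$ are exactly the points $v(s)$ at which this function vanishes. It is nonpositive at $2\alpha$, nonnegative at $2\beta$, and has positive derivative. So it has exactly one zero, which is smooth in $y$ by the implicit function theorem.

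For the second claim, let $v_+$ and $v_-$ be unit eigenvectors for $\lambda_{\max}(W)$ and $\lambda_{\min}(W)$. Along the quarter circle between them, $t$ runs from $2/\lambda_{\max}$ to $2/\lambda_{\min}$. Hence $t(v)=1/\lambda_{\min}$ at some interior point $v$. There $f_W(v)=-v_+=f_W(v_+)$. ∎

**Remark.** Let $W$ be symmetric with $\lambda_{\max}<2\lambda_{\min}$. Every factor $I-t_kW$ is then negative definite, so $(-1)^N\langle v,f_W^N(v)\rangle>0$ by (1). For $n\ge2$, an ordinary reflection $F$ fixes one unit vector and negates another. Such $W$ therefore cannot approximate $F$ with error below $\sqrt2$, for any $d$ and $N$.

#### 2.3.2 Choosing the Weights

Assume $\varepsilon\le1/10$ and put $\theta=\varepsilon/10$. Choose $\delta\in(0,1/10)$ such that all unit vectors $x,x'$ satisfy
$$\langle x,x'\rangle^2\ge1-5\delta\quad\Longrightarrow\quad\|\operatorname{sign}\langle x,x'\rangle F(x')-F(x)\|\le\theta.\tag{3}$$
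Choose unit vectors $x_1,\dots,x_J$ with $\max_\ell\langle x,x_\ell\rangle^2\ge1-\delta$ for every unit $x$.

It is easiest to keep $W$ diagonal and vary the inner product. We return to orthonormal coordinates at the end. Consider the real vector space $V=\mathbb R^n\oplus(\mathbb C^n)^J\oplus\mathbb R^J$, with elements $v=(z_0,z_1,\dots,z_J,r)$ and norm
$$\|v\|^2=\Big|z_0+\sum_\ell r_\ell F(x_\ell)\Big|^2+\theta^2|r|^2+\sum_{j=1}^J\Big(|z_j|^2+\eta\operatorname{Re}(z_j^TA_jz_j)\Big).\tag{4}$$
Here $|\cdot|$ is the standard norm, the $A_j$ are real symmetric matrices, and $z^T$ is the unconjugated transpose. The form (4) is positive definite for small $\eta\ge0$. Let $W$ multiply $z_j$ by $\mu_j$ and $r_\ell$ by $\lambda_\ell$.

**Eigenvalues.** There is $\varepsilon_0\in(0,1/10)$ such that $\|W-I\|\le\varepsilon/2$ at $\eta=0$ whenever all $\mu_j,\lambda_\ell$ are within $\varepsilon_0$ of $1$. Then $\|W-I\|<\varepsilon$ for small $\eta$. Choose $\tau_0>\dots>\tau_{J+1}$ with $|2/\tau_j-1|<\varepsilon_0$, and set
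$$\mu_0=2/\tau_0,\qquad\mu_j=(1+e^{\mathrm i\omega})/\tau_j\quad(1\le j\le J).$$
Note that $g(\tau_j,\mu_j)=0$.

For real $\lambda$ near $1$, the function $g(t,\lambda)=\log(t\lambda-1)$ is strictly increasing in $\lambda$. So we can choose a small $\omega\in(0,\pi/2)$, a small interval $\Lambda$ around $2/\tau_{J+1}$, and constants $0<c<C$ with the following properties. All $\mu_j$ and all $\lambda\in\Lambda$ are within $\varepsilon_0$ of $1$, and for $t\in\mathcal T$, $j<J$ and $\lambda\in\Lambda$,
$$c\le g(t,\mu_{j+1})-g(t,\mu_j)\le C,\qquad c\le g(t,\lambda)-g(t,\mu_J)\le C.\tag{5}$$
Keeping $c$ and $C$ fixed, shrink $\Lambda$ until
$$|g(t,\lambda)-g(t,\lambda')|\le c\delta/4\qquad(t\in\mathcal T,\ \lambda,\lambda'\in\Lambda).\tag{6}$$

Lemma 3 will fix the eigenvalues $\lambda_\ell\in\Lambda$, the matrices $A_j$, and real offsets $\beta_\ell$, all independently of $\eta$. Asymptotic notation refers to $\eta\to0$ and is uniform in the input $x\in S^{n-1}$ and the time $k$.

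**Initial state.** Put $L=3C^2/c^2$ and
$$\log\sigma_j=-\eta^{-3}\sum_{i=0}^{j-1}L^ig(\tau_i,\mu_j),\qquad\log\rho_\ell=-\eta^{-3}\sum_{i=0}^JL^ig(\tau_i,\lambda_\ell)-\frac{\beta_\ell}{\eta}.$$
We start the orbit at
$$v_0=Ex:=\big(x,\ \sigma_1x,\dots,\sigma_Jx,\ (\rho_\ell\langle x,x_\ell\rangle)_\ell\big).$$
The linear map $E$ tends to $\iota x:=(x,0,\dots,0)$ by (5). By (1), the state $v_k$ has components
$$z_j=\zeta_j(k)\,x,\qquad r_\ell=(-1)^ke^{w_\ell(k)}\langle x,x_\ell\rangle,$$
where $\zeta_j(k)=\sigma_jp_k(\mu_j)$ and $e^{w_\ell(k)}=\rho_\ell|p_k(\lambda_\ell)|$.

#### 2.3.3 One Clock Runs at a Time

Put $\zeta_{J+1}(k)=\max_\ell e^{w_\ell(k)}$. Let $k_0=0$, and let $k_{j+1}$ be the first time at which $|\zeta_{j+1}|\ge|\zeta_j|$. We call the interval $[k_j,k_{j+1}]$ *phase $j$*, and write $T_j=k_{j+1}-k_j$. Within phase $j$, let
$$e_k=e^{-c(k-k_j)}+e^{-c(k_{j+1}-k)}.$$
These numbers have sum $O(1)$.

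**Lemma 1.** *For small $\eta$ we have $k_0<k_1<\dots<k_{J+1}=O(\eta^{-3})$. In phase $j$, $\log|\zeta_j(k)|=O(1)$ and $\zeta_i(k)=O(e_k)$ for $i\ne j$. Moreover, $\log|\zeta_{j+1}(k_{j+1})|=O(1)$.*

*Proof.* By (5), $\log|\zeta_{j+1}/\zeta_j|$ starts between $-2CL^j\eta^{-3}$ and $-cL^j\eta^{-3}$, and each step increases it by an amount in $[c,C]$. Hence
$$(c/C)L^j\eta^{-3}\le k_{j+1}\le(2C/c)L^j\eta^{-3}+1.$$
The choice of $L$ gives the ordering. In phase $j$ it follows that
$$|\zeta_i|\le e^{-c(k-k_j)}|\zeta_j|\quad(i<j),\qquad|\zeta_i|\le e^{C-c(k_{j+1}-k)}|\zeta_j|\quad(i>j).$$
Thus $|\zeta_j(k)|$ is comparable to $\|v_k\|=\|v_0\|=1+o(1)$. Finally, $1\le|\zeta_{j+1}/\zeta_j|\le e^C$ at time $k_{j+1}$. ∎

Write $q_j=x^TA_jx$ for $j\ge1$, and $q_0=0$.

**Lemma 2.** *For $0\le j\le J$ and every eigenvalue $\nu$ of $W$,*
$$\sum_{k=k_j}^{k_{j+1}-1}g(t_k,\nu)=T_j\big(g(\tau_j,\nu)+\eta^2q_j^2K_j(\nu)\big)+O(1).$$
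*Here $K_0=0$. For $j\ge1$, the function $K_j$ depends only on $\tau_j$ and $\omega$. On real arguments it is a rational function whose only pole is a double pole at $1/\tau_j$.*

*Proof.* The function $t(v)$ is smooth in $(v,\eta)$ for $v\ne0$. It equals $\tau_0$ on the input block, so $t_k=\tau_0+O(e_k)$ in phase $0$. This settles $j=0$.

Let $j\ge1$. At $\eta=0$, the function $t$ equals $2\operatorname{Re}(1/\mu_j)=\tau_j$ on block $j$. Hence $t_k=\tau_j+O(\eta+e_k)$. Since $1-\tau_j\mu_j=-e^{\mathrm i\omega}$, the angles $\phi_k=\arg\zeta_j(k)$ satisfy
$$\phi_{k+1}=\phi_k+\pi+\omega+O(\eta+e_k)\pmod{2\pi}.\tag{7}$$
Put $s=\eta q_j$. Conservation of the norm (4) gives
$$\log|\zeta_j(k)|=\log\|v_0\|-\tfrac12\log(1+s\cos2\phi_k)+O(e_k).$$
Let $a_k=g(t_k,\mu_j)$, which is the increment of the left side. By (7),
$$a_k=s\sin\omega\,\sin(2\phi_k+\omega)+O(\eta^2+e_k).$$

Equation (7) also gives $e^{4\mathrm i\phi_{k+1}}=e^{4\mathrm i\omega}e^{4\mathrm i\phi_k}+O(\eta+e_k)$. We sum this over the phase and use $e^{4\mathrm i\omega}\ne1$ to get
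$$\sum e^{4\mathrm i\phi_k}=O(1+\eta T_j)=O(\eta^{-2}).$$
The sum of the $a_k$ telescopes, and $T_j\eta^3=O(1)$. Therefore
$$\sum a_k=O(1),\qquad\sum a_k^2=\tfrac12T_js^2\sin^2\omega+O(1),\qquad\sum|a_k|^3=O(1).$$

Let $\vartheta$ be the inverse of $t\mapsto g(t,\mu_j)$ on $\mathcal T$, so $\vartheta(0)=\tau_j$. Put $\Gamma(a)=g(\vartheta(a),\nu)$. Taylor expansion of $g(t_k,\nu)=\Gamma(a_k)$ proves the formula with $K_j(\nu)=\frac14\Gamma''(0)\sin^2\omega$. For real $\nu$,
$$\Gamma''(0)=\vartheta''(0)\frac{\nu}{\tau_j\nu-1}-\vartheta'(0)^2\frac{\nu^2}{(\tau_j\nu-1)^2},$$
and $\vartheta'(0)\ne0$. ∎

#### 2.3.4 The Nearest Registers Win

Let $N$ be an even integer within distance $1$ of $\eta^{-3}\sum_{j=0}^JL^j$. It does not depend on $x$. Put $\Delta=N-k_{J+1}$.

**Lemma 3.** *The parameters $\lambda_\ell$, $A_j$ and $\beta_\ell$ can be chosen such that*
$$w_\ell(k_{J+1})=\frac{y_\ell(x)}{\eta}-\Delta\big(g(\tau_J,\lambda_\ell)+O(\eta^2)\big)+O(1),\tag{8}$$
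*where $|y_\ell(x)-\langle x,x_\ell\rangle^2|\le\delta$.*

*Proof.* For $j<J$, we combine $\log|\zeta_{j+1}(k_{j+1})|=O(1)$ with Lemma 2:
$$\sum_{i=0}^j\Big((T_i-L^i\eta^{-3})\,g(\tau_i,\mu_{j+1})+T_i\eta^2q_i^2K_i(\mu_{j+1})\Big)=O(1).$$
This is a triangular system in the unknowns $T_i-L^i\eta^{-3}$, with diagonal entries $g(\tau_j,\mu_{j+1})\ge c$. Since $T_i\eta^2=O(1/\eta)$, the unknowns are $O(1/\eta)$. Hence $T_i\eta^2=L^i/\eta+O(\eta)$. Solving the system again gives
$$T_j=L^j\eta^{-3}+\frac1\eta\sum_{i=1}^Jb_{ji}q_i^2+O(1)\qquad(j<J).$$
The constants $b_{ji}$ depend only on $L$, $\omega$ and $\tau_0,\dots,\tau_J$.

We have $\sum_jT_j=N-\Delta$. So the same formula holds for $T_J+\Delta$, with $b_{Ji}=-\sum_{j<J}b_{ji}$. Lemma 2 with $\nu=\lambda_\ell$ now gives (8), where
$$y_\ell(x)=\sum_{i=1}^J\psi_i(\lambda_\ell)q_i^2-\beta_\ell,\qquad\psi_i(\lambda)=L^iK_i(\lambda)+\sum_{j=0}^Jb_{ji}\log(\tau_j\lambda-1).$$

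The derivative $\psi_i'$ is rational. It has a triple pole at $1/\tau_i$, and its other poles are simple. Hence $\psi_1,\dots,\psi_J$ are linearly independent on $\Lambda$, and we can choose $\lambda_1,\dots,\lambda_J\in\Lambda$ so that the matrix $(\psi_i(\lambda_\ell))$ is invertible. There are then quadratic forms $Q_i$ with
$$\sum_i\psi_i(\lambda_\ell)Q_i(x)=\langle x,x_\ell\rangle^2\qquad\text{for all }\ell.$$

For a constant $M$, define $A_i$ by $x^TA_ix=M|x|^2+Q_i(x)/(2M)$, and put $\beta_\ell=M^2\sum_i\psi_i(\lambda_\ell)$. On the sphere, $q_i^2=M^2+Q_i+Q_i^2/(4M^2)$. A sufficiently large $M$ gives the bound on $y_\ell$. ∎

*Proof of Theorem 1.* Lemma 1 gives $\max_\ell w_\ell(k_{J+1})=O(1)$. We also have $\max_\ell y_\ell\in[1-2\delta,1+\delta]$ and $g(\tau_J,\lambda_\ell)\in[c,C]$. For small $\eta$, equation (8) therefore forces
$$\frac1{2C\eta}\le\Delta\le\frac2{c\eta}.$$
We apply (6) once in (8) and once in each of the last $\Delta$ steps. For all $\ell$ and $m$, this yields
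$$w_\ell(N)-w_m(N)\le\frac{y_\ell-y_m}\eta+\frac{c\delta\Delta}2+O(1)\le\frac{\langle x,x_\ell\rangle^2-\langle x,x_m\rangle^2+3\delta}\eta+O(1).$$

Call $\ell$ *near* if $\langle x,x_\ell\rangle^2\ge1-5\delta$, and choose $m$ with $\langle x,x_m\rangle^2\ge1-\delta$. If $\ell$ is not near, then $w_\ell(N)\le w_m(N)-\delta/\eta+O(1)$. So the largest $w_\ell(N)$ belongs to a near index, and conservation of the norm gives $\zeta_{J+1}(N)=O(1)$. It follows that all registers that are not near are $o(1)$. So are all blocks $z_j$, because $|\zeta_j(N)|\le e^{-c\Delta}\zeta_{J+1}(N)$.

Since $N$ is even, $r_\ell$ has the sign of $\langle x,x_\ell\rangle$. For near $\ell$, the $\ell$-th register basis vector with this sign is within $2\theta$ of $\iota F(x)$, by (3) and (4). With $\kappa=\sum_{\ell\text{ near}}|r_\ell|$, we obtain
$$\|v_N-\kappa\,\iota F(x)\|\le2\theta\kappa+o(1).$$
Since $\|v_N\|=1+o(1)$, this implies $|\kappa-1|\le2\theta\kappa+o(1)$. Hence, for small $\eta$ and all unit $x$,
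$$\|f_W^N(Ex)-\iota F(x)\|\le5\theta.$$

It remains to choose coordinates. Let $P=(E^*E)^{1/2}$, with the adjoint taken in the inner product (4). Then $P\to I$, and $EP^{-1}$ is an isometry that tends to $\iota$. Choose an orthonormal basis of $V$ in which $EP^{-1}x=(x,0)$. By homogeneity of $f_W$ and uniform continuity of $F$,
$$\|f_W^N(x,0)-(F(x),0)\|\le5\theta+o(1)<\varepsilon.$$
Finally, $\|W-I\|<\varepsilon\le1/10$, so $f_W$ is invertible by Theorem 2. ∎

## 3 Programming a Reflection

We describe a small machine, show that one reflection simulates it, and then program it to do arithmetic. Notation from Section 2.3 is no longer in use.

### 3.1 Programs

The machine has a memory $a\in\mathbb R^D$ and a scalar $c$, which is initially $1$. A *stage* of size $q$ and length $m\ge1$ consists of

- an invertible matrix $A\in\mathbb R^{q\times q}$ and a vector $e\in\mathbb R^q$;
- linear maps $b:\mathbb R^q\to\mathbb R$ and $u:\mathbb R^q\to\mathbb R^D$ with $b(e)=0$ and $u(e)=0$.

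The stage sets $\xi=ce$ and performs the following step $m$ times:
$$\omega=A\xi,\qquad t=2\,\frac{b(\omega)+\langle u(\omega),a\rangle}{\|u(\omega)\|^2},\qquad(a,\xi,c)\leftarrow(a-tu(\omega),\ \xi-t\omega,\ -tc).\tag{9}$$
Each step reflects the memory in an affine hyperplane.

A *program* is a list of stages. Its size and length are the sums of those of its stages. It is *valid* on a compact set $X\subset\mathbb R^D$ if $u(\omega)\ne0$ and $t\ne0$ in every step, for every initial memory in $X$.

### 3.2 One Reflection Runs Any Program

**Lemma 4.** *Suppose a program of size $Q$ and length $N$ is valid on $X$ and computes $G:X\to\mathbb R^D$. Then $G$ is $\varepsilon$-realized in dimension $1+D+Q$ and time $N$ for every $\varepsilon>0$.*

*Proof.* We give each stage its own scale. Let $h=1/R$, and write the data of stage $j$ as $A_j,e_j,b_j,u_j$. For $\xi=(\xi^1,\xi^2,\dots)\in\mathbb R^Q$, put
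$$b(\xi)=\sum_jb_j(\xi^j),\quad u(\xi)=\sum_ju_j(\xi^j),\quad Y\xi=(hb(\xi),u(\xi),h\xi),\quad\mathbf A=\bigoplus_jh^{-j}A_j.$$
Number the steps from $0$. Let $j(k)$ be the stage of step $k$, and let $n_j$ be the first step of stage $j$. Put
$$P_j(k)=\sum_{k\le i<n_j}(j-j(i)),\qquad\xi_0^j=h^{P_j(0)}A_j^{-n_j}e_j.$$
Every vector of $\mathbb R^{1+D+Q}$ is uniquely of the form $(\alpha,a,0)+Y\xi$, so we may define
$$W\big((\alpha,a,0)+Y\xi\big)=Y\mathbf A(\xi+h\alpha\xi_0).$$
By induction, the orbit of $v_0=(R,a,0)$ satisfies
$$v_k=v_0+Y(\xi_k-\xi_0),\qquad Wv_k=Y\mathbf A\xi_k,\qquad\xi_{k+1}=(I-t_k\mathbf A)\xi_k.$$

Now rescale by writing $\xi_k^j=h^{P_j(k)}\hat\xi_k^j$, $t_k=h^{j(k)}\hat t_k$ and $\omega_k=h^{j(k)}\mathbf A\xi_k$. This gives
$$\begin{aligned}\omega_k^j&=h^{j(k)-j}A_j\hat\xi_k^j,&\hat\xi_{k+1}^j&=\hat\xi_k^j-\hat t_k\omega_k^j&&\text{if }j\le j(k),\\ \omega_k^j&=h^{P_j(k+1)}A_j\hat\xi_k^j,&\hat\xi_{k+1}^j&=(h^{j-j(k)}I-\hat t_kA_j)\hat\xi_k^j&&\text{if }j>j(k).\end{aligned}$$
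The middle block $a_k$ of $v_k$ satisfies
$$a_{k+1}=a_k-\hat t_ku(\omega_k),\qquad\hat t_k=2\,\frac{b(\omega_k)+\langle u(\omega_k),a_k\rangle+h^2(\cdots)}{\|u(\omega_k)\|^2+h^2(\cdots)},$$
where the omitted terms are polynomials in $h$ and $\hat\xi_k$.

The rescaled recursion makes sense at $h=0$. There, a finished stage has $\omega_k^j=0$. A waiting stage has $\hat\xi_k^j=c_kA_j^{k-n_j}e_j$, where $c_k=\prod_{i<k}(-\hat t_i)$. Its vector $\omega^j_k$ vanishes unless $k+1=n_j$. In that case $\omega_k^j=c_ke_j$, which is annihilated by $b_j$ and $u_j$. So only the current stage affects the memory, and it starts from $c_{n_j}e_j$. This is exactly the recursion (9).

By validity, no denominator vanishes at $h=0$. Continuity and compactness give $a_N\to G(a)$ uniformly as $h\to0$, with $\xi_N$ bounded. Thus $v_N=(R+O(h),a_N,O(h))$. Fix a small $h$. Since $Wv_k\ne0$ on all these finite orbits, a small perturbation makes $W$ nonsingular and keeps the error below $\varepsilon$. ∎

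### 3.3 Arithmetic

A program may use spare memory coordinates, which start and end at zero.

**Lemma 5.** *On any compact set, the following maps are computed exactly by valid programs with $O(1)$ spare coordinates, for any nonzero incoming value of $c$:*

1. *any affine map of $p$ coordinates, with size and length $O(p)$;*
2. *the reciprocal of a nonvanishing coordinate, or the product of two coordinates, with size and length $O(1)$.*

*Proof.* Write $\mathbf e_i$ for the standard basis vectors.

*Isometries.* Take $q=2$, $m=1$ and $e=\mathbf e_1$. Let $A$ swap the two coordinates, and let $b(\xi)=b_0\xi_2$ and $u(\xi)=\xi_2u_0$. This stage reflects $a$ in the hyperplane $b_0+\langle u_0,a\rangle=0$, and it is valid if the hyperplane misses the data. Whatever the incoming $c$ was, it sets
$$c=-2(b_0+\langle u_0,a\rangle)/\|u_0\|^2.\tag{10}$$
Two distant parallel hyperplanes give any translation. At most $p$ distant hyperplanes give any orthogonal map of $p$ coordinates, up to a translation.

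*Division.* Reflect in $a_2=0$, so that $c=-2a_2$ in terms of the original memory. Next run a stage with $q=3$, $m=2$ and $e=\mathbf e_1$. Let $A$ be the cycle $\mathbf e_1\to\mathbf e_2\to\mathbf e_3\to\mathbf e_1$, and let $b(\xi)=b_0\xi_3$ and $u(\xi)=\xi_2\mathbf e_1$. The first step has $\omega=c\mathbf e_2$ and $t=2a_1/c$. The second has $\omega=c\mathbf e_2-2a_1\mathbf e_3$ and $t=-2a_1(2b_0+c)/c^2$. Altogether,
$$(a_1,a_2)\longmapsto\big(a_1(1-2b_0/a_2),\,-a_2\big).\tag{11}$$
This is valid if $a_1\ne0$ and $a_2\notin\{0,b_0\}$.

Translate a spare coordinate to $a_2=1$. Then (11) scales $a_1$ by any nonnegative constant, and translations before and after remove the condition $a_1\ne0$. The singular value decomposition now proves the first claim.

For reciprocals, use (11) with a spare coordinate $a_1=1$ and a large $b_0$, and follow it by an affine map. Squares come from $z^2=(1/z-1/(z+1))^{-1}-z$, after a translation that makes $z$ positive. Products follow by polarization. ∎

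*Proof of Theorem 3.* Give each gate its own memory coordinate. By Lemma 5, copying its operands and evaluating it takes size and length $O(1)$. A final affine map of $O(n+s)$ coordinates puts the outputs in place and erases everything else. Now apply Lemma 4.

An auxiliary reflection of $\mathbb R^n$ takes one linear map of $2n$ coordinates and $O(n)$ further gates. This gives the bound $O(kn)$. ∎

**Remark.** Theorem 3 has a converse. By (1), the numbers $t_0,\dots,t_{N-1}$ can be computed from the products $\langle W^iv_0,W^jv_0\rangle$ with $i,j\le N$, which are quadratic polynomials in $x$. The output of $N$ iterations therefore has a circuit with $O(N^3+N^2n^2)$ gates, whatever $d$ is. So the time needed to realize $G$ to every accuracy is, up to polynomial factors, the circuit size needed to approximate $G$ to every accuracy.

## 4 Related Work

**Reflections in Neural Networks.** Products of reflections appear in Recurrent Neural Networks (Mhammedi et al., 2017) and in variational inference (Tomczak & Welling, 2016). Kong & Chaudhuri (2020) prove limits on the expressivity of Householder flows. Deng et al. (2026) obtain all orthogonal matrices by looping a reflection block. In these models the directions do not depend on the vector being reflected, so the product acts linearly on it. The closest work is Mathiasen & Hvilshøj (2020), whose theorems concern one application of $f_W$. We know of no earlier approximation theorem for its iterates.

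**Repeating One Block.** Zhang et al. (2023) prove universality for iterates of a fixed-size ReLU network placed between two affine maps. Their uniform result uses a state of dimension $3^n(5n+4)-1$. It comes with a rate in the number of iterations, which Theorem 4 does not. Xu & Sato (2025) study looped Transformers, and Zhang et al. (2020) use zero padding to obtain universality of invertible residual networks. These constructions can update different coordinates by different nonlinear rules. A reflection has only the single scalar in (1).

**Fixed-Size Approximation.** Yarotsky (2021) showed that fixed-size networks with activations $\sin$ and $\arcsin$ are universal. Shen et al. (2022) achieve universality with $O(n^2)$ neurons by using a triangle wave. Appendix A follows these works once it has $\sin$ and $\arcsin$. The new step is to obtain these functions from a reflection.

**Iterative Solvers.** The map $f_W$ is the residual update of GMRES(1) with the step length doubled. Raydan & Svaiter (2002) study the analogous relaxation of steepest descent. Greenbaum et al. (1996) and Vecharynski & Langou (2009) construct matrices for which full or restarted GMRES follows a prescribed convergence curve from one initial vector. We also build the matrix around the desired orbit, but we prescribe the outcome for a continuum of initial vectors. Lemma 2 is an instance of classical second-order averaging, and the final average over registers is the kernel estimator of Nadaraya (1964).

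## 5 Conclusion

One auxiliary reflection, applied repeatedly, can replace any number of auxiliary reflections to any accuracy. With zero padding it approximates exactly the continuous odd maps of the sphere, and it can be kept invertible. With a constant in the padding, it simulates arithmetic circuits with linear overhead and is universal in dimension $O(n^2)$.

These results concern expressivity only. The weights need very high precision, and we do not claim that training finds them. We leave open whether Theorem 1 holds in a dimension that depends only on $n$.

## References

- C. Deng, Y. Zhang, R.-J. Zhu, Y. Xu, J. Liu, T. S. E. Ng and H. Chen. LT2: Linear-Time Looped Transformers. arXiv:2605.20670, 2026.
- A. Greenbaum, V. Pták and Z. Strakoš. Any Nonincreasing Convergence Curve is Possible for GMRES. *SIAM J. Matrix Anal. Appl.*, 1996.
- A. N. Kolmogorov. On the Representation of Continuous Functions of Many Variables by Superposition of Continuous Functions of One Variable and Addition. *Dokl. Akad. Nauk SSSR*, 1957.
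- Z. Kong and K. Chaudhuri. The Expressive Power of a Class of Normalizing Flow Models. *AISTATS*, 2020.
- A. Mathiasen and F. Hvilshøj. One Reflection Suffice. arXiv:2009.14554, 2020.
- Z. Mhammedi, A. Hellicar, A. Rahman and J. Bailey. Efficient Orthogonal Parametrisation of Recurrent Neural Networks Using Householder Reflections. *ICML*, 2017.
- E. A. Nadaraya. On Estimating Regression. *Theory Probab. Appl.*, 1964.
- M. Raydan and B. F. Svaiter. Relaxed Steepest Descent and Cauchy-Barzilai-Borwein Method. *Comput. Optim. Appl.*, 2002.
- Z. Shen, H. Yang and S. Zhang. Deep Network Approximation: Achieving Arbitrary Accuracy with Fixed Number of Neurons. *JMLR*, 2022.
- J. M. Tomczak and M. Welling. Improving Variational Auto-Encoders using Householder Flow. arXiv:1611.09630, 2016.
- E. Vecharynski and J. Langou. Any Decreasing Cycle-Convergence Curve is Possible for Restarted GMRES. arXiv:0907.3573, 2009.
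- K. Xu and I. Sato. On Expressive Power of Looped Transformers: Theoretical Analysis and Enhancement via Timestep Encoding. *ICML*, 2025.
- D. Yarotsky. Elementary Superexpressive Activations. *ICML*, 2021.
- H. Zhang, X. Gao, J. Unterman and T. Arodz. Approximation Capabilities of Neural ODEs and Invertible Residual Networks. *ICML*, 2020.
- S. Zhang, J. Lu and H. Zhao. On Enhancing Expressive Power via Compositions of Single Fixed-Size ReLU Network. *ICML*, 2023.

## A Appendix: Proof of Theorem 4

Consider a family of continuous functions, each defined on an open interval. Call it *cheap* if there is a constant $Q$ such that every member can be approximated, on every compact subset of its domain and to every accuracy, by a valid program of size at most $Q$ with at most $Q$ spare coordinates. The length of the program is unrestricted.

By Lemma 5 and uniform continuity, cheapness is preserved by a bounded number of compositions and arithmetic operations, with arbitrary constants and nonvanishing denominators. It is also preserved by locally uniform limits.

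### A.1 Trigonometric Functions

**Lemma 6.** *The functions $z\mapsto\sin(\rho(\arcsin z-s_0))$ on $(\sin s_0,1)$, with $\rho>0$ and $|s_0|<\pi/2$, form a cheap family.*

*Proof.* Let $z$ range over a compact subset of the domain, and put $\alpha=z-\sin s_0>0$. Prepare $(a_1,a_2)=(-\alpha/2,0)$. Then reflect a spare coordinate holding $-1/2$ about zero, so that $c=1$ by (10).

Run a stage of size $5$ and length $2M$, with $\xi=(y,\zeta_1,\zeta_2)\in\mathbb R\times\mathbb C^2$ and
$$A=\operatorname{diag}\Big(1,\frac{\mathrm i\gamma}M,\frac{\mathrm i\rho\gamma}M\Big),\qquad e=(\gamma\cos s_0,\ e^{\mathrm is_0},\ 1),$$
$$b=0,\qquad u(\xi)=(y-\gamma\operatorname{Re}\zeta_1,\ \kappa\operatorname{Im}\zeta_2).$$
We will choose $\gamma>0$ small, then $M$ large, and then $\kappa>0$ small.

First suppose $\kappa=0$. Every step then negates $a_1$. The vector $a-u(\xi)$ is conserved by (9), so $y-\gamma\operatorname{Re}\zeta_1$ alternates between $0$ and $\alpha$. The first coordinate of $u(A\xi)$ is $y+O(1/M)$. On compact subsets of $\{\operatorname{Re}\zeta_1>0\}$, an even step and the following odd step therefore have
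$$t=-\frac{\alpha}{\gamma\operatorname{Re}\zeta_1}+O(1/M),\qquad t'=\frac{\alpha}{\alpha+\gamma\operatorname{Re}\zeta_1}+O(1/M).$$
Together they change $(\zeta_1,\zeta_2)$ by
$$\frac1M\cdot\frac{\alpha^2}{\operatorname{Re}\zeta_1\,(\alpha+\gamma\operatorname{Re}\zeta_1)}\,(\mathrm i\zeta_1,\ \mathrm i\rho\zeta_2)+O(M^{-2}).$$

Up to the local error $O(M^{-2})$, this is Euler's method on $[0,1]$ for a differential equation. Its solution is $\zeta_1=e^{\mathrm is}$, $\zeta_2=e^{\mathrm i\rho(s-s_0)}$, where
$$\dot s=\frac{\alpha^2}{\cos s\,(\alpha+\gamma\cos s)},\qquad s(0)=s_0.$$
At $\gamma=0$, the function $\sin s$ grows at the constant rate $\alpha$. Thus $s(1)=\arcsin z$, and $\cos s$ stays bounded away from zero. For small $\gamma$ the solution is uniformly close to this one.

Fix such a $\gamma$. By convergence of Euler's method, for large $M$ the stage is valid and $\operatorname{Im}\zeta_2$ ends uniformly close to the target. Fix such an $M$. By continuity, the same holds for small $\kappa>0$. The stage then ends with $a_2=\kappa\operatorname{Im}\zeta_2$. An affine map divides by $\kappa$ and clears the spare coordinates. ∎

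Dividing by $\rho$ and letting $\rho\to0$, with $s_0$ near $-\pi/2$, shows that $\arcsin$ is cheap on $(-1,1)$. The limit $\sin(\rho\arcsin(x/\rho))\to\sin x$ as $\rho\to\infty$ shows that $\sin$ is cheap on $(0,\infty)$, and hence on $\mathbb R$ by periodicity. So the triangle wave is cheap as well:
$$\operatorname{tri}(y):=\operatorname{dist}(y,2\mathbb Z)=\lim_{r\uparrow1}\Big(\frac12-\frac1\pi\arcsin(r\cos\pi y)\Big).$$

### A.2 All Continuous Functions

**Lemma 7.** *The family of all continuous functions $\varphi:\mathbb R\to\mathbb R$ is cheap.*

*Proof.* We follow Shen et al. (2022). After affine changes and truncation, it suffices to approximate a continuous $\varphi:\mathbb R\to[0,1]$ on $[0,1]$.

Let $M\ge2$. The numbers $1/(\pi+2j)$ with $0\le j\le M$ are linearly independent over $\mathbb Q$, because $\pi$ is transcendental. By Kronecker's theorem, the line they span is dense modulo $2\mathbb Z^{M+1}$. So there is $w\in\mathbb R$ with
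$$\big|\operatorname{tri}\big(w/(\pi+2j)\big)-\varphi(2j/M)\big|<1/M\qquad(0\le j\le M).$$

Let $\chi(y)=\max(0,1-2\operatorname{tri}(y-\frac12))$. It is cheap, since $\max(0,z)=(z+\operatorname{tri}z)/2$ for $|z|\le1$. Its four translates $\chi(y+i/2)$, $0\le i\le3$, sum to $1$. Put
$$\Phi(x)=\sum_{i=0}^3\chi(y_i)\operatorname{tri}\Big(\frac w{\pi+y_i-\operatorname{tri}(y_i)}\Big),\qquad y_i=Mx+\frac i2.$$
If $\chi(y_i)>0$, then $y_i\in(2j,2j+1)$ for some $0\le j\le M$. In that case $y_i-\operatorname{tri}(y_i)=2j$ and $|2j/M-x|\le2/M$. Hence $\Phi\to\varphi$ uniformly on $[0,1]$ as $M\to\infty$. The number of operations in $\Phi$ does not depend on $M$ or $\varphi$. ∎

*Proof of Theorem 4.* Kolmogorov (1957) gives continuous univariate functions $\phi_{ij}$, depending only on $n$, such that every continuous function on $[0,1]^n$ has the form
$$\sum_{i=0}^{2n}\Phi_i\Big(\sum_{j=1}^n\phi_{ij}(x_j)\Big)$$
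with continuous $\Phi_i$. We extend all these univariate functions continuously to $\mathbb R$.

The $n$ coordinates of $G$ share the inner sums. So $G$ needs $O(n^2)$ additions and $O(n^2)$ evaluations of univariate functions. By Lemmas 5 and 7, programs of size and memory $O(n^2)$ approximate $G$ to every accuracy. Lemma 4 completes the proof, after we add unused memory coordinates so that $d$ depends only on $n$. ∎
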